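# Sharp Order Barriers for Multilevel F-MGRIT Applied to Linear Stochastic Evolution Equations with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xu proved that $k$ iterations of a three-level multigrid reduction-in-time (MGRIT) method have mean-square order $k+1$ for sufficiently regular noise. We determine how far this order can be raised by redesigning the coarser levels of the V-cycle with F-relaxation. The equation is linear, the noise is additive and nonzero, and the self-adjoint drift and covariance share an eigenbasis. Level 0 uses exponential Euler, while Level 1 and the initial iterate use implicit Euler. All coarser propagators are arbitrary real, uniformly consistent functions of the drift. We prove that the order is at most $\lceil 3k/2\rceil+1$ if each level uses a single propagator, and at most $2k+1$ in general. Both barriers are uniform in the number of levels and the coarsening factors. For sufficiently regular noise and a fixed second coarsening factor, three levels attain both barriers. Order $2k+1$ is reached by cycling through Level-2 propagators determined by the zeros of a Faber polynomial, and the contraction bound of Zhang and Xu is preserved. A three-level iteration can thus gain twice as many orders per iteration as the two-level iteration that it approximates.

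## 1 Introduction

Parareal [2] and MGRIT [3] correct an inexpensive coarse time integration by fine integrations performed concurrently. A basic measure of their quality is the power of the coarse step that bounds the error after $k$ iterations. For parareal with a first-order coarse propagator, each iteration gains one power [4]. With rough stochastic forcing, this gain stops at an exponent set by the noise.

Bréhier and Wang [5] established this behavior for linear parabolic equations with additive noise and an implicit Euler coarse propagator. Zhang and Xu [1] added a third level, again with implicit Euler. They obtained the contraction factor $q_*=2/\mathrm e+1/\mathrm e^2$ and the two-level orders $r\le k+1$. Other three-level and multilevel analyses appear in [6, 8, 9], and coarse propagators are tuned to the fine ones in [10, 11]. Additional levels are generally expected to slow the iteration. However, Hessenthaler et al. [6, §2.3] and Southworth et al. [7, §2.4] point out that it is unclear whether two-level convergence always limits multilevel convergence.

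Our starting point is the coupled error recursion of [1]. It contains two interlevel discrepancies, which are estimated separately there. For implicit Euler they have the same sign, but other Level-2 propagators make them cancel. To find the extent of this cancellation, we express all iterates through one family of polynomials. If each level uses a single real propagator, the quadratic coefficients of these polynomials are sums of squares and cannot cancel. This obstruction disappears when the propagator varies in time.

We keep Levels 0 and 1 and the initialization of [1], and measure errors against the Level-0 solution. The coarser propagators are real and uniformly consistent, as defined in Section 3. Our contributions are the following.

1. For nonzero noise, the order after $k$ iterations is at most $2k+1$. If each level uses a single propagator, it is at most $\lceil3k/2\rceil+1$. The hierarchy may be chosen anew for each step size, so full V-cycles are covered (Theorem 5.1).

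2. For three levels with fixed coarsening factor $J_2$ and smooth Level-2 propagators of period $P$, the order in each mode is exactly $2k+1-\lfloor k/m\rfloor$. Here $m$ is the order of vanishing of an explicit polynomial, and its largest possible value is $\lceil J_2P/(J_2-1)\rceil$. Parareal and the method of [1] have $m=1$, so their order $k+1$ is sharp (Theorem 5.2).

3. An explicit three-level method realizes the largest $m$ and retains the factor $q_*$. For sufficiently regular noise it attains the stationary barrier with $P=1$, and the barrier $2k+1$ with $P>k(J_2-1)/J_2$ (Theorem 5.3). For power-law spectra, the optimal orders are these barriers truncated at the regularity index of the noise (Corollary 5.4).

In terms of order at a fixed iteration count, two-level convergence therefore does not limit multilevel convergence.

Sections 2 and 3 describe the equation and the iteration. Section 4 develops the modal analysis, and Section 5 proves the error bounds. Section 6 gives closed-form examples, and Section 7 concludes.

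## 2 Problem setting and preliminaries

Let $W$ be a cylindrical Wiener process on a real separable Hilbert space $H$. We consider
$$
\mathrm dX=-L_BX\,\mathrm dt+Q^{1/2}\,\mathrm dW,\qquad X(0)=0,\qquad 0\le t\le T,
$$
where $L_B=-(A+B)$ in the notation of [1]. The following assumption is in force throughout.

**Assumption 1.** The operators $L_B$ and $Q$ are self-adjoint and have a common orthonormal eigenbasis, with eigenvalues $\eta_p\ge\eta_0>0$ and $\gamma_p\ge0$. The numbers $\sigma_p^2:=\gamma_p/\eta_p$ are summable.

The modes are driven by independent Brownian motions $\beta_p$. Noise regularity is measured by
$$
\mathcal R_{r,B}^2:=\sum_{p\ge1}\sigma_p^2\eta_p^{2r}.
$$

We use one external result. A graph is *claw-free* if no vertex has three pairwise nonadjacent neighbors. Chudnovsky and Seymour [12] proved that, for a finite claw-free graph with $a_j$ independent sets of size $j$, the polynomial $\sum_ja_jt^j$ has only real zeros.

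## 3 Multilevel temporal discretization and F-MGRIT iteration

Level 1 has step $\Delta T_1=T/N$ and points $t_n=n\Delta T_1$. Level 0 divides each step into $J_1\ge2$ exponential Euler steps. In mode $p$, whose index we often omit, put
$$
z=\eta\Delta T_1,\qquad f=\mathrm e^{-z},\qquad b=(1+z)^{-1},\qquad f_s=\mathrm e^{-sz/J_1}.
$$
Let $\Delta\beta_{n,s}$, $1\le s\le J_1$, be the Level-0 increments on $[t_{n-1},t_n]$, numbered backward from $t_n$. The reference trajectory and the initial iterate start from zero and satisfy
$$
x_n^{\rm ref}=fx_{n-1}^{\rm ref}+\sqrt\gamma\sum_sf_s\Delta\beta_{n,s},\qquad
x_n^{(0)}=bx_{n-1}^{(0)}+\sqrt\gamma\,b\sum_s\Delta\beta_{n,s}.
\tag{3.1}
$$
Summing geometric series shows that both have second moment at most $\sigma^2/2$.

A *hierarchy* has Levels $0,\dots,L$, where $L\ge1$. In units of $\Delta T_1$, the steps are $h_1=1$ and $h_\ell=J_\ell h_{\ell-1}$ for $2\le\ell\le L$, with integers $J_\ell\ge2$. We assume that $N/h_L$ is an integer at least 2.

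A *Level-$\ell$ cell* is an interval $I=[I^-,I^+]=[(i-1)h_\ell,ih_\ell]\subset[0,N]$, of length $|I|=h_\ell$. For $\ell\ge2$, it is the union of $J_\ell$ cells of Level $\ell-1$, its *children*. Each cell carries an affine propagator $G_I$ with linear part $R_I(|I|\Delta T_1L_B)$, where $R_I$ is a bounded real function. On Level 1, $R_I(x)=(1+x)^{-1}$. We call the hierarchy

- *$K$-consistent* if $|R_I(x)-\mathrm e^{-x}|\le Kx^2$ for all cells and all $0<x\le1$;
- *stationary* if $R_I$ depends only on the level of $I$;
- *periodic* if $L=2$ and the $i$th Level-2 cell carries a function $R_i$, independent of $N$, such that
$$
R_{i+P}=R_i,\qquad R_i(x)=\mathrm e^{-x}+\nu_ix^2+O(x^3)\quad(x\to0).
$$

A periodic hierarchy is $K$-consistent for some $K$.

Given the iterate $X^{(k)}$, define the corrected propagators from Level 1 upward by
$$
\Psi_I(Y)=G_I(Y)+F_I(X^{(k)}_{I^-})-G_I(X^{(k)}_{I^-}).
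$$
On Level 1, $F_I$ is the composition of the Level-0 steps in $I$. On higher levels, it is the composition of the maps $\Psi_{I'}$ over the children $I'$ of $I$. The next iterate is given by $X_0^{(k+1)}=0$ and
$$
X_n^{(k+1)}=\Psi_I(X^{(k+1)}_{I^-}),\qquad I\text{ the longest cell with }I^+=n.
\tag{3.2}
$$
This is the V-cycle with F-relaxation and injection. It is parareal for $L=1$. It is the method of [1] for $L=2$ with implicit Euler on Level 2. The noise term of $G_I$ cancels in $\Psi_I$.

Write $e_n^{(k)}=x_n^{(k)}-x_n^{\rm ref}$ for the modal error and $\|\cdot\|$ for the norm of $L^2(\Omega)$. Set
$$
M_p^{(k)}=\max_n\|e^{(k)}_{n,p}\|,\qquad
\mathcal E_k=\max_n\|X_n^{(k)}-X_n^{\rm ref}\|_{L^2(\Omega;H)}.
$$
Parseval's identity gives
$$
\sup_p\,(M_p^{(k)})^2\le\mathcal E_k^2\le\sum_p(M_p^{(k)})^2.
\tag{3.3}
$$

## 4 Modal error analysis

### 4.1 Error recursion and kernel representation

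Define the discrepancy of a cell by $D_I=b-f$ on Level 1. On higher levels put
$$
D_I=R_I(|I|z)-\prod_{I'\text{ child of }I}R_{I'}(|I'|z).
$$

**Lemma 1.** For $1\le n\le N$,
$$
e_n^{(k+1)}=fe_{n-1}^{(k+1)}+\sum_{I:\,I^+=n}D_I\bigl(e_{I^-}^{(k+1)}-e_{I^-}^{(k)}\bigr).
\tag{4.1}
$$

*Proof.* The affine map $\Psi_I-F_I$ vanishes at $X^{(k)}_{I^-}$ and has modal slope $D_I$. Suppose that $I$ has children, and let $I'$ be the last one. Each of the others is the longest cell ending at its right endpoint. Hence (3.2) gives
$$
F_I(X^{(k+1)}_{I^-})=\Psi_{I'}(X^{(k+1)}_{I'^-}).
$$
Starting from (3.2), descend in this way through all cells ending at $n$. Subtracting the reference recursion gives (4.1). ∎

Put $\epsilon=(b-f)/f$. Then $\epsilon=z^2/2+O(z^3)$, and $z^2/4\le\epsilon\le z^2$ for $z\le1$. Associate with each cell a real polynomial in $\kappa$:
$$
\phi_I=1+\epsilon\kappa\quad\text{on Level 1},\qquad
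\phi_I=\prod_{I'\text{ child of }I}\phi_{I'}+f^{-|I|}D_I\kappa\quad\text{otherwise}.
\tag{4.2}
$$
The maximal cells contained in $[j,n]$ tile that interval. Let $g_{j,n}$ be the product of their polynomials, with $g_{n,n}=1$.

For a polynomial $g$, define
$$
\Lambda_kg=\frac1{2\pi\mathrm i}\oint_{|\kappa|=\rho}\frac{g(\kappa)}{(1-\kappa)^k}\frac{\mathrm d\kappa}{\kappa},\qquad\rho>1.
\tag{4.3}
$$
Then $\Lambda_0g=g(0)$. For $k\ge1$, we have $\Lambda_k\kappa^i=0$ if $i<k$, and $\Lambda_k\kappa^i=(-1)^k\binom{i-1}{k-1}$ if $i\ge k$. Checking monomials therefore gives
$$
\Lambda_kg=(-1)^k\int_0^1\frac{g^{(k)}(\kappa)}{k!}\,k\kappa^{k-1}\,\mathrm d\kappa,\qquad k\ge1.
\tag{4.4}
$$

The next lemma reduces upper and lower error bounds to estimates of these polynomials. Its lower bound conditions on the coarse Brownian increments, an idea going back to Clark and Cameron [13].

**Lemma 2.** Let $\Gamma^{(k)}_{n,j}=f^{n-j}\Lambda_kg_{j,n}$ for $1\le j\le n$. Then
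$$
\frac{\sigma z^{3/2}\mathrm e^{-z}}4\Bigl(\sum_j|\Gamma^{(k)}_{n,j}|^2\Bigr)^{1/2}
\le\|e_n^{(k)}\|
\le\sigma z^{3/2}\Bigl(\sum_j|\Gamma^{(k)}_{n,j}|^2\Bigr)^{1/2}+\sigma z^2\sum_j|\Gamma^{(k)}_{n,j}|.
\tag{4.5}
$$

*Proof.* On vectors $(v_1,\dots,v_N)$, with $v_0=0$, define
$$
(\mathsf Av)_n=v_n-fv_{n-1},\qquad(\mathsf Dv)_n=\sum_{I^+=n}D_Iv_{I^-}.
$$
The matrix $\mathsf U=\mathsf A^{-1}\mathsf D$ is nilpotent, and (4.1) reads $e^{(k+1)}=-\mathsf U(\mathsf I-\mathsf U)^{-1}e^{(k)}$. We also have
$$
(\mathsf A-\kappa\mathsf D)^{-1}=\sum_i\kappa^i\mathsf U^i\mathsf A^{-1}.
$$
The binomial expansion of $(-\mathsf U)^k(\mathsf I-\mathsf U)^{-k}$ and the values of $\Lambda_k$ on monomials now give
$$
e^{(k)}=\Lambda_k\bigl[(\mathsf A-\kappa\mathsf D)^{-1}\bigr]\varrho,\qquad\varrho:=\mathsf Ae^{(0)}.
$$

The $(n,j)$ entry of $(\mathsf A-\kappa\mathsf D)^{-1}$ is a weighted sum over paths from $j$ to $n$ whose steps are cells. A Level-1 step has weight $f+\kappa D_I$, and any other step has weight $\kappa D_I$. Because cells are nested, every path visits the endpoints of the maximal cells in $[j,n]$. By (4.2) and induction on the level, the paths across one cell have total weight $f^{|I|}\phi_I$. The entry is thus $f^{n-j}g_{j,n}$, and
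$$
e_n^{(k)}=\sum_j\Gamma^{(k)}_{n,j}\varrho_j,\qquad
\varrho_j=(b-f)x_{j-1}^{(0)}+\sqrt\gamma\sum_s(b-f_s)\Delta\beta_{j,s}.
$$

The first term of $\varrho_j$ has norm at most $\sigma z^2$. The second terms are independent and centered. Their variances are at most $\gamma\Delta T_1z^2=\sigma^2z^3$, since $b,f_s\in[1-z,1]$. This proves the upper bound.

For the lower bound, let $\bar f$ be the mean of the $f_s$, and put
$$
\zeta_j=\sqrt\gamma\sum_s(f_s-\bar f)\Delta\beta_{j,s}.
$$
These centered Gaussian variables are independent of one another and of all Level-1 increments. Moreover, $\varrho_j+\zeta_j$ is a function of the Level-1 increments. Hence $\|e_n^{(k)}\|\ge\|\sum_j\Gamma^{(k)}_{n,j}\zeta_j\|$. Finally, $|f_s-f_{s'}|\ge\mathrm e^{-z}z|s-s'|/J_1$ gives
$$
\|\zeta_j\|^2\ge\sigma^2z^3\mathrm e^{-2z}\,\frac{J_1^2-1}{12J_1^2}\ge\frac{\sigma^2z^3\mathrm e^{-2z}}{16}.\qquad∎
$$

### 4.2 Local recovery of earlier iterates

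From now on, fix $n_0=\lceil N/(2h_L)\rceil h_L$. Then $N/2\le n_0\le2N/3$, and no cell has $n_0$ in its interior.

**Lemma 3.** In a $K$-consistent hierarchy,
$$
|D_I|\le f^{-|I|}|D_I|\le C_K(|I|z)^2\qquad\text{whenever }|I|z\le1.
\tag{4.6}
$$
If $s\ge0$, $sz\le1$ and $n_0+s\le N$, then
$$
M^{(k+s)}\ge c\,z^{2s}\|e_{n_0}^{(k)}\|,
\tag{4.7}
$$
where $c>0$ depends only on $s$ and $K$.

*Proof.* On Level 1, (4.6) is the bound on $\epsilon$. Otherwise let $x=|I|z$, and suppose that $I$ has $J$ children. Each number $\mathrm e^{x/J}R_{I'}(x/J)$ is within $\mathrm eKx^2/J^2$ of 1. Their product is therefore $1+O_K(x^2)$, as is $\mathrm e^xR_I(x)$. This proves (4.6).

For $n_0<n\le n_0+s$, rewrite (4.1) as
$$
(b-f)e_{n-1}^{(k)}=be_{n-1}^{(k+1)}-e_n^{(k+1)}+\sum_{I^+=n,\ |I|\ge2}D_I\bigl(e_{I^-}^{(k+1)}-e_{I^-}^{(k)}\bigr).
$$
Every cell in this sum satisfies $n_0\le I^-\le n-2$, so $|D_I|\le Cz^2$. Since $b-f\ge cz^2$, induction on $n$ yields
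$$
\max_{0\le i<s}\|e^{(k)}_{n_0+i}\|\le Cz^{-2}\max_{0\le i\le s}\|e^{(k+1)}_{n_0+i}\|.
$$
Applying this inequality $s$ times, on windows of increasing length, proves (4.7). ∎

### 4.3 Polynomials of stationary hierarchies

In a stationary hierarchy, write $\phi_\ell$ for the polynomial of a Level-$\ell$ cell. To obtain constants independent of the coarsening factors, we insert intermediate scales.

Consider the lengths $2^ah_\ell$ with integers $a\ge0$, subject to $2^{a+1}\le J_{\ell+1}$ if $\ell<L$. List them as $1=d_1<d_2<\cdots$, so that $q_i:=d_{i+1}/d_i\in[2,4)$. For $d_i=2^ah_\ell$, put
$$
\psi_i=\phi_\ell^{2^a}=1+\alpha_i\kappa+y_i\kappa^2+\cdots.
$$
Near $\kappa=0$, (4.2) gives $\psi_{i+1}=\psi_i^{q_i}+\delta_i\kappa$. Here $\delta_i=f^{-|I|}D_I$ if $d_{i+1}$ is the length of a cell $I$, and $\delta_i=0$ otherwise. Consequently $\alpha_1=\epsilon$, $y_1=0$, and
$$
\alpha_{i+1}=q_i\alpha_i+\delta_i,\qquad y_{i+1}=q_iy_i+\binom{q_i}2\alpha_i^2.
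\tag{4.8}
$$
The propagators can cancel the $\alpha_i$, but not the $y_i$.

**Lemma 4.** In a stationary $K$-consistent hierarchy, the following hold.

(a) If $i\ge2$ and $d_iz\le1$, then $d_i\epsilon^2/4\le y_i\le C_K(d_iz)^4$.

(b) If $\sqrt{y_i}\,|\kappa|\le1/10$, then $|\psi_i-1-\alpha_i\kappa|\le5y_i|\kappa|^2$.

(c) If $\sqrt{y_i}\,|\kappa|\le1/10$ and $0\le n_0-j<d_i$, then $|g_{j,n_0}-1|\le15\sqrt{y_i}\,|\kappa|$.

(d) Let $S$ be a finite set of indices and $d(S)=\sum_{i\in S}d_i$. If $j\le n_0$ and $n_0+d(S)\le N$, then
$$
g_{j,n_0+d(S)}=g_{j,n_0}\prod_{i\in S}\psi_i.
$$

*Proof.* (a) By (4.8), $y_i/d_i$ is nondecreasing, and $y_2/d_2\ge\epsilon^2/4$. By (4.6), $|\delta_i|\le C(d_{i+1}z)^2$. Divide the recursions (4.8) by $d_{i+1}$ and sum geometric series. This gives first $|\alpha_i|\le C(d_iz)^2$ and then $y_i\le C(d_iz)^4$.

(b) Put $Y=y_i|\kappa|^2$. We prove by induction that the left side is at most $4Y+100Y^2$ whenever $Y\le1/100$. For $i=1$ it vanishes.

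Write $q=q_i$ and $A=|\alpha_i\kappa|$. Suppose that
$$
Y':=y_{i+1}|\kappa|^2=qY+\binom q2A^2\le\frac1{100}.
$$
Then $w=\psi_i-1$ satisfies $|w|\le A+5Y\le1/8$. The recursion for $\psi_{i+1}$ therefore holds on this whole disc, with the principal branch. Taylor's formula gives
$$
|(1+w)^q-1-qw|\le2\binom q2|w|^2\le\binom q2(4A^2+100Y^2).
$$
It follows that
$$
|\psi_{i+1}-1-\alpha_{i+1}\kappa|
\le q(4Y+100Y^2)+\binom q2(4A^2+100Y^2)
=4Y'+50q(q+1)Y^2.
$$
The last expression is at most $4Y'+100Y'^2$, because $Y'\ge qY$.

(d) Write a length as $d=\sum_\ell s_\ell h_\ell$, with $0\le s_\ell<J_{\ell+1}$ for $\ell<L$. Since $h_L$ divides $n_0$, each of $g_{n_0,n_0+d}$ and $g_{n_0-d,n_0}$, when defined, equals $\prod_\ell\phi_\ell^{s_\ell}$. On a level $\ell<L$, the admissible powers $2^a$ sum to at most $J_{\ell+1}-1$. Thus no carries occur in forming $d(S)$, and $g_{n_0,n_0+d(S)}=\prod_{i\in S}\psi_i$. No cell straddles $n_0$, so (d) follows.

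(c) On a level $\ell<L$, twice the sum of the admissible powers is at least $J_{\ell+1}-1$. Hence every digit $s_\ell$ is a sum of admissible powers, each used at most twice. On Level $L$, use the binary expansion. Therefore $g_{j,n_0}$ is a product of polynomials $\psi_{i'}$ with $i'<i$, each used at most twice.

By (b) and (4.8), $|\psi_{i'}-1|\le\frac54\sqrt{y_{i'+1}}\,|\kappa|$. Since $y_{i'+1}\ge2y_{i'}$, these bounds, counted twice, sum to at most $9\sqrt{y_i}\,|\kappa|$. Now use $\mathrm e^{9t}-1\le15t$ for $0\le t\le1/10$. ∎

### 4.4 Polynomials of periodic hierarchies

For a periodic hierarchy, write $J=J_2$ and define
$$
\xi_i=J-2J^2\nu_i,\qquad
\Pi(u)=\prod_{i=1}^P\bigl((1+u)^J-\xi_iu\bigr)=1+\pi_*u^m+O(u^{m+1}),\quad\pi_*\ne0.
\tag{4.9}
$$
We call $m\ge1$ the *cancellation index*. It is maximized by the zeros of
$$
F_{J,P}(x)=\sum_{j=0}^P(-1)^j\frac{JP}{JP-(J-1)j}\binom{JP-(J-1)j}{j}x^{P-j}.
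$$
This is a Faber polynomial of the map $w\mapsto w(1+1/w)^J$. It is closely related to the Faber polynomials of hypocycloids, whose zeros were located by He and Saff [14]. We derive the properties that we need.

**Lemma 5.** The zeros of $F_{J,P}$ are real and lie in $(0,J^2]$. If $\xi_1,\dots,\xi_P$ are these zeros, in any order, then $m=\lceil JP/(J-1)\rceil$. Otherwise $m\le P$.

*Proof.* The map $s=u/(1+u)^J$ has an analytic inverse near zero. For $i\ne0$, a change of variables and an integration by parts in the residue give
$$
[s^i]\,u^{-P}=-\frac Pi\operatorname*{Res}_{u=0}\,u^{-P-1}s^{-i}=-\frac Pi\binom{Ji}{P+i}.
$$
For $i=0$, the coefficient is
$$
\operatorname*{Res}_{u=0}\,u^{-P}\Bigl(\frac1u-\frac J{1+u}\Bigr)=(-1)^PJ.
$$
The terms with $-P\le i\le0$ add up to $F_{J,P}(1/s)$. Thus
$$
F_{J,P}(1/s)=u^{-P}+\sum_{i\ge1}\frac Pi\binom{Ji}{P+i}s^i.
\tag{4.10}
$$

With $\chi(x)=\prod_i(x-\xi_i)$, we have $\Pi(u)=u^P\chi(1/s)$. Hence
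$$
\Pi(u)-1=u^P\Bigl((\chi-F_{J,P})(1/s)+\sum_{i\ge1}\frac Pi\binom{Ji}{P+i}s^i\Bigr).
$$
If $\chi\ne F_{J,P}$, this vanishes to order at most $P$. Otherwise the first nonzero term has $i=\lceil P/(J-1)\rceil$, which gives the stated value of $m$.

It remains to locate the zeros. For $P=1$, the only zero is $J$. For $P\ge2$, consider the arcs of $J$ consecutive points on a cycle of $JP$ points. A set of $j$ disjoint arcs, together with the uncovered points, tiles the cycle with $t=JP-(J-1)j$ tiles. There are $JP\binom tj$ such tilings with one tile marked. The number of such sets is therefore $a_j=\frac{JP}t\binom tj$.

An arc meeting a given arc contains one of its two endpoints. So the intersection graph of the arcs is claw-free. By [12], $\sum_ja_jt^j$ has only real zeros, and they are negative because all $a_j>0$. Hence the zeros of $F_{J,P}(x)=x^P\sum_ja_j(-1/x)^j$ are positive.

Finally, $s(u)$ has positive derivative on $[0,1/(J-1))$. It maps this interval onto $[0,s_*)$, where $s_*=(J-1)^{J-1}/J^J$. The inequality $\binom{Ji}{P+i}u^{P+i}\le(1+u)^{Ji}$ for $u>0$ shows that the series in (4.10) converges for $|s|<s_*$. By analytic continuation, (4.10) holds on $(0,s_*)$, where its right side is positive. All zeros are therefore at most $1/s_*\le J^2$. ∎

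## 5 Temporal error estimates for fixed iteration counts

### 5.1 Order barriers

**Theorem 5.1.** Let $k\ge0$ and $K>0$. There are $c,z_0>0$, depending only on $k$, $K$ and $\eta_0T$, such that the following hold for every $K$-consistent hierarchy and every mode with $z_p\le z_0$.

(i) $M_p^{(k)}\ge c\,\sigma_pz_p^{2k+1}$.

(ii) If the hierarchy is stationary, then $M_p^{(k)}\ge c\,\sigma_pz_p^{\lceil3k/2\rceil+1}$.

In particular, if $Q\ne0$, the order of $\mathcal E_k$ in $\Delta T_1$ cannot exceed these exponents. This remains true when the number of levels, the coarsening factors and the propagators depend on $N$, with $K$ fixed.

*Proof.* Since $Nz\ge\eta_0T$, decreasing $z_0$ makes $N$ as large as needed.

(i) We have $\Gamma^{(0)}_{n,j}=f^{n-j}$ and
$$
\sum_{j=1}^{n_0}f^{2(n_0-j)}\ge\frac{1-\mathrm e^{-\eta_0T}}{2z}.
$$
Lemma 2 therefore gives
$$
\|e_{n_0}^{(0)}\|\ge c\sigma z.
\tag{5.1}
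$$
Now apply (4.7) with $s=k$.

(ii) For $k=0,1$, the claim coincides with (i). Let $k\ge2$ be even. We will first choose $\lambda\in(0,1)$ and then $\tau\le\min\{\lambda,\eta_0T/6\}$, both sufficiently small. Constants in the $O$-terms below depend only on $k$ and $K$.

Let $i_*$ be the largest index with $d_{i_*}z\le\tau$, and put $i_0=i_*-k^2+1$. For $z\le4^{-k^2}\tau$, we have $i_0\ge2$ and $d_{i_0}\ge4^{-k^2}\tau/z$. By Lemma 4(a),
$$
c_\tau z^3\le y_i\le C_K\tau^4,\qquad i_0\le i\le i_*.
\tag{5.2}
$$

We claim that there is a set $S\subset\{i_0,\dots,i_*\}$ such that, whenever $0\le n_0-j<d_{i_0}$,
$$
|\Lambda_kg|\ge cz^{3k/2},\qquad g:=g_{j,n_0}\prod_{i\in S}(\psi_i-1).
\tag{5.3}
$$
Call $i$ *steep* if $|\alpha_i|\ge\lambda\sqrt{y_i}$. Divide the $k^2$ indices into $k$ runs of $k$ consecutive indices.

*Case 1: every run contains a steep index.* Let $S$ consist of $k$ steep indices. On the circle $|\kappa|=2$, Lemma 4(b), (c) and (5.2) give
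$$
\psi_i-1=\alpha_i\kappa\bigl(1+O(\tau^2/\lambda)\bigr)\quad(i\in S),\qquad g_{j,n_0}=1+O(\tau^2).
$$
Since $\Lambda_k\kappa^k=1$, formula (4.3) yields
$$
\Lambda_kg=\bigl(1+O(\tau^2/\lambda)\bigr)\prod_{i\in S}\alpha_i.
$$
For small $\tau$, its modulus is at least $\frac12\lambda^ky_{i_0}^{k/2}$. This proves (5.3) in this case.

*Case 2: some run has no steep index.* Let $S$ consist of $k/2$ consecutive indices in that run, and put $y=\max_{i\in S}y_i$. By (4.8), $y_{i+1}\le10y_i$ for $i\in S$. Hence
$$
\theta:=\prod_{i\in S}(y_i/y)\ge10^{-k^2}.
$$

Set $\kappa=v/\sqrt y$. On $|v|\le1/10$, Lemma 4 gives
$$
|g_{j,n_0}|\le\tfrac52,\qquad|\psi_i-1-\alpha_i\kappa|\le\tfrac1{20},\qquad|\alpha_i\kappa|\le\tfrac\lambda{10}\qquad(i\in S).
$$
Thus $g$ is $O(1)$ on this disc and differs by $O(\lambda)$ from
$$
g_{j,n_0}\prod_{i\in S}(\psi_i-1-\alpha_i\kappa).
$$
The Taylor series of this product begins with $\theta v^k$. Cauchy's estimate therefore gives $[v^k]g=\theta+O(\lambda)$.

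On $|v|=1/10$, we have
$$
(1-\kappa)^{-k}=y^{k/2}(v-\sqrt y)^{-k}=y^{k/2}\bigl(v^{-k}+O(\tau^2)\bigr).
$$
Using this circle in (4.3), we obtain
$$
\Lambda_kg=y^{k/2}\bigl(\theta+O(\lambda)+O(\tau^2)\bigr).
$$
Choose $\lambda$ and then $\tau$ so that the two error terms total at most $\theta/2$, and so that Case 1 is also covered. By (5.2), the claim (5.3) follows.

We now return to the errors. For $S'\subset S$, put $n(S')=n_0+d(S')$. Since $d(S')<2\tau/z\le N/3$, we have $n(S')<N$. Lemma 4(d) gives
$$
g=\sum_{S'\subset S}\pm g_{j,n(S')}.
$$
Also $f^{n(S')-j}\ge\mathrm e^{-3}$ for the $d_{i_0}\ge c/z$ values of $j$ in (5.3). Hence
$$
\sum_{S'\subset S}\sum_j|\Gamma^{(k)}_{n(S'),j}|^2\ge cz^{3k-1}.
$$
By Lemma 2, some $n=n(S')$ satisfies
$$
\|e_n^{(k)}\|\ge c\sigma z^{3k/2+1}.
$$
This proves (ii) for even $k$.

Because $1\notin S'$, the Level-1 digit of $d(S')+1=d(S'\cup\{1\})$ is nonzero. So only a Level-1 cell ends at $n+1$, and (4.1) becomes
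$$
e_{n+1}^{(k+1)}=be_n^{(k+1)}-(b-f)e_n^{(k)}.
$$
Therefore $M^{(k+1)}\ge\frac12(b-f)\|e_n^{(k)}\|\ge c\sigma z^{3k/2+3}$. This is (ii) for the odd index $k+1$.

The final assertion follows from (3.3), applied to one mode with $\sigma_p>0$. ∎

**Remark 1.** The lower bound in Lemma 2 uses only that the initial iterate is square integrable, starts from zero, and is a function of the Level-1 increments. Theorem 5.1 holds for every such initial iterate. Part (i) also allows the propagators to change between iterations, since Lemma 3 treats one iteration at a time.

### 5.2 Exact orders of periodic hierarchies

Put
$$
r(k,m)=2k+1-\lfloor k/m\rfloor.
$$
Then $r(k,1)=k+1$ and $r(k,2)=\lceil3k/2\rceil+1$, while $r(k,m)=2k+1$ for $m>k$.

**Theorem 5.2.** Consider a periodic hierarchy with cancellation index $m$, and let $k\ge0$. There are $c,C,z_0>0$, depending only on $k$, $J_2$, $R_1,\dots,R_P$ and $\eta_0T$, such that
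$$
c\,\sigma_pz_p^{r(k,m)}\le M_p^{(k)}\le C\,\sigma_pz_p^{r(k,m)}\qquad\text{whenever }z_p\le z_0.
$$

*Proof.* For $k=0$, use Lemma 2 and (5.1). Let $k\ge1$, and put $a=\lfloor k/m\rfloor$ and $u=\epsilon\kappa$.

Since $b^J=f^J+Jz^2/2+O(z^3)$, the $i$th Level-2 cell satisfies
$$
f^{-J}D_I=-\epsilon\bigl(\xi_i+O(z)\bigr),\qquad\phi_I=(1+u)^J-\bigl(\xi_i+O(z)\bigr)u.
$$
The product over $P$ consecutive Level-2 cells is thus a polynomial $\Pi_z(u)$ with $\Pi_z(0)=1$. Its coefficients are within $O(z)$ of those of $\Pi$. Grouping complete periods gives
$$
g_{j,n}=V(u)\Pi_z(u)^t,\qquad t=\frac{n-j}{JP}+O(1),\qquad0\le t\le n-j.
$$
Here $V(0)=1$, and $V$ has bounded degree and bounded coefficients.

By (4.4), $(-1)^k\Lambda_kg_{j,n}$ is an average, over $u_0\in[0,\epsilon]$, of
$$
\epsilon^k\,[v^k]\,V(u_0+v)\Pi_z(u_0+v)^t.
\tag{5.4}
$$
Write $\Pi_z(u_0+v)=\sum_i\pi_iv^i$. All coefficients are bounded, and
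$$
\pi_0=1+O(z^2),\qquad\pi_i=O(z)\quad(1\le i<m),\qquad\pi_m=\pi_*+O(z).
$$

Expand the $t$th power. Consider the terms in which $i_1$ factors contribute a degree in $[1,m)$ and $i_2$ factors contribute a degree at least $m$. They affect $v^k$ only if $i_1+mi_2\le k$, which forces $i_2\le a$. Their total contribution to the coefficient is at most
$$
C(tz)^{i_1}t^{i_2}\mathrm e^{Ctz^2}.
\tag{5.5}
$$
For small $z$, it follows that
$$
|\Gamma^{(k)}_{n,j}|\le Cz^{2k-a}\bigl(1+(n-j)z\bigr)^k\mathrm e^{-(n-j)z(1-Cz)}\le Cz^{2k-a}\mathrm e^{-(n-j)z/2}.
$$
Lemma 2 now gives the upper bound.

For the lower bound, first let $k=am$. Put $\tau=\min\{1,\eta_0T/4\}$, take $n=n_0$, and restrict $j$ by $\tau/2\le(n_0-j)z\le\tau$. Then $t$ is comparable to $1/z$. The terms with $i_2=a$ contribute
$$
\binom ta\pi_0^{t-a}\pi_m^aV(u_0)=\frac{(\pi_*t)^a}{a!}\bigl(1+O(z)\bigr)
$$
to the coefficient in (5.4). By (5.5), all other terms contribute $O(z^{1-a})$. Thus $|\Gamma^{(k)}_{n_0,j}|\ge cz^{2k-a}$ for at least $c/z$ values of $j$. Lemma 2 gives
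$$
\|e_{n_0}^{(am)}\|\ge c\sigma z^{2am-a+1}.
$$
By (5.1), this also holds for $a=0$. For general $k=am+s$ with $0\le s<m$, apply (4.7). ∎

Implicit Euler on Level 2 has $\nu=1/2$, so $\xi=J-J^2$. An exact Level-1 solve corresponds to $R(x)=(1+x/J)^{-J}$, so $\xi=0$. In both cases $m=1$. Hence the method of [1] and parareal have exact modal order $k+1$.

### 5.3 A three-level method attaining the barriers

Let $\xi_1,\dots,\xi_P$ be the zeros of $F_{J,P}$, repeated periodically. The *cyclic method* is the periodic hierarchy with
$$
R_i(x)=\frac1{1+x}-\omega_i\frac{x^2}{(1+x)^3},\qquad\omega_i=\frac12+\frac{\xi_i-J}{2J^2}.
\tag{5.6}
$$
Each Level-2 step uses three solves with $I+\Delta T_2L_B$, where $\Delta T_2=J\Delta T_1$. This is the operator already inverted in [1].

**Theorem 5.3.** Let $J_1,J_2\ge2$, $P\ge1$ and $m=\lceil J_2P/(J_2-1)\rceil$. For every $k\ge0$ and every mode, the cyclic method satisfies
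$$
M_p^{(k+1)}\le q_*M_p^{(k)},\qquad M_p^{(k)}\le C\sigma_p\min\{1,z_p\}^{r(k,m)}.
\tag{5.7}
$$
Consequently, if $0<r\le r(k,m)$ and $\mathcal R_{r,B}<\infty$, then
$$
\mathcal E_k\le C\,\mathcal R_{r,B}\,\Delta T_1^r.
\tag{5.8}
$$
The constant $C$ depends only on $k$, $J_2$, $P$ and $\eta_0T$.

For $P=1$ the method is stationary and $r(k,m)=\lceil3k/2\rceil+1$. For $P>k(J_2-1)/J_2$ we have $r(k,m)=2k+1$. No periodic hierarchy with $P\le k(J_2-1)/J_2$ has modal order $2k+1$.

*Proof.* For the contraction we adapt [1, Lemmas 2, 4 and 5]. Lemma 5 above gives $0<\omega_i<1$. Put $\bar c=(1+Jz)^{-1}$ and $c_i=R_i(Jz)$. Then
$$
c_i=\bar c-\omega_i\bar c(1-\bar c)^2\in[0,\bar c].
$$
We have $1-(1+x)\mathrm e^{-x}=\int_0^xs\mathrm e^{-s}\,\mathrm ds\le x/\mathrm e$ and $\mathrm e^{-Jz}\le b^J\le\bar c$. These imply
$$
0\le b-f\le\frac{1-b}{\mathrm e},\qquad c_i-b^J\le\frac{1-\bar c}{\mathrm e},\qquad b^J-c_i\le\bar c-c_i\le\frac{1-\bar c}4.
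$$
In particular, $|c_i-b^J|\le(1-\bar c)/\mathrm e$.

Define $\tilde e_0=0$ and $\tilde e_n=b\tilde e_{n-1}-(b-f)e^{(k)}_{n-1}$. Then $\|\tilde e_n\|\le M^{(k)}/\mathrm e$. By (4.1), the difference $w=e^{(k+1)}-\tilde e$ satisfies $w_n=bw_{n-1}$ when $J\nmid n$, and
$$
w_{iJ}=c_iw_{(i-1)J}+(c_i-b^J)\bigl(\tilde e_{(i-1)J}-e^{(k)}_{(i-1)J}\bigr).
$$
Induction gives $\|w_n\|\le\mathrm e^{-1}(1+\mathrm e^{-1})M^{(k)}$. Adding the bound for $\tilde e$ proves the contraction.

The functions (5.6) have $\nu_i=1/2-\omega_i$, so their parameters in (4.9) are the chosen zeros $\xi_i$. Lemma 5 and Theorem 5.2 give the second bound in (5.7) for $z\le z_0$. For $z>z_0$, use $M^{(k)}\le M^{(0)}\le\sqrt2\,\sigma$.

Estimate (5.8) follows from (3.3) and $\min\{1,z\}^{r(k,m)}\le z^r$. Finally, modal order $2k+1$ requires a cancellation index greater than $k$. By Lemma 5, this is possible exactly when $JP/(J-1)>k$. ∎

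It remains to identify the limit imposed by the noise.

**Corollary 5.4.** Suppose that $\eta_p\asymp p^{a_\eta}$ and $\gamma_p\asymp p^{-a_\gamma}$, where $a_\eta>0$ and
$$
\rho_B:=\frac{a_\eta+a_\gamma-1}{2a_\eta}>0.
$$
Fix $k\ge0$. For all sufficiently large $N$, the following hold.

(i) Every hierarchy, consistent or not, satisfies $\mathcal E_k\ge c\,\Delta T_1^{\rho_B}$, with $c>0$ independent of the hierarchy.

(ii) For fixed $J_2$ and $P$, the cyclic method satisfies $\mathcal E_k\asymp\Delta T_1^{\min\{\rho_B,\,r(k,m)\}}$, provided that $\rho_B\ne r(k,m)$.

Among uniformly consistent hierarchies, the supremum of the attainable orders is therefore $\min\{\rho_B,2k+1\}$. Among stationary ones, it is $\min\{\rho_B,\lceil3k/2\rceil+1\}$.

*Proof.* Put $p_*=\Delta T_1^{-1/a_\eta}$, and note that $\sigma_p^2\asymp p^{-1-2a_\eta\rho_B}$. Induction in (4.1) shows that $e_n^{(k)}=0$ for $n\le k$. In the equation for $n=k+1$, only the Level-1 cell then contributes. Hence
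$$
e_{k+1}^{(k)}=(f-b)^ke_1^{(0)}.
$$
For $p_*\le p\le2p_*$ we have $z_p\asymp1$, so Lemma 2 gives $\|e^{(k)}_{k+1,p}\|\ge c\sigma_p$. Summing the squares over these modes proves (i).

For the upper bound in (ii), insert (5.7) in (3.3) and split the sum at $p_*$. The lower bound follows from (i) and from Theorem 5.2 in one mode with $\sigma_p>0$.

For the last assertion, combine (i) and Theorem 5.1 with (5.8), using that $\mathcal R_{r,B}<\infty$ for every $r<\rho_B$. ∎

## 6 Explicit examples

For $P=1$ and any $J_2$, formula (5.6) has $\omega=1/2$, which makes the Level-2 step second-order accurate. This single change raises the modal order after one iteration from 2 to 3.

For $J_2=2$ and any $P$, the parameters are Chebyshev nodes. With $\vartheta_i=(2i-1)\pi/(2P)$,
$$
\xi_i=2+2\cos\vartheta_i,\qquad\omega_i=\frac12+\frac{\cos\vartheta_i}4,\qquad
\Pi(u)=\prod_{i=1}^P(1-2u\cos\vartheta_i+u^2)=1+u^{2P}.
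$$
For example, alternating between the two first-order propagators with $\omega=\frac12\pm\frac{\sqrt2}8$ gives $m=4$. The table lists the exact modal orders from Theorem 5.2.

| Method | $m$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|---|
| Parareal, or the method of [1] | 1 | 2 | 3 | 4 | 5 | 6 |
| Cyclic, $P=1$ (stationary barrier) | 2 | 3 | 4 | 6 | 7 | 9 |
| Cyclic, $J_2=2$, $P=2$ | 4 | 3 | 5 | 7 | 8 | 10 |
| Cyclic, $J_2=2$, $P=3$ | 6 | 3 | 5 | 7 | 9 | 11 |
| General barrier $2k+1$ | – | 3 | 5 | 7 | 9 | 11 |

## 7 Conclusion

With Levels 0 and 1 fixed as in [1], the order $k+1$ is exact for implicit Euler on Level 2, but it is not a limit of the multilevel iteration. For sufficiently regular noise, the best order is $\lceil3k/2\rceil+1$ among stationary hierarchies and $2k+1$ among all hierarchies, with real and uniformly consistent propagators in both cases. Three levels suffice for both optima, and no number of further levels improves them. For power-law noise, no choice of coarser propagators passes the exponent $\rho_B$.

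These are statements about temporal refinement at a fixed iteration count, for V-cycles with F-relaxation. The constants in the upper bounds depend on $J_2$ and $P$, and we make no claim about parallel running times.
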